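# Random Features for Kernel PCA Beyond the Monte Carlo Rate: A Dimension-Free Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-free guarantees for kernel PCA with $m$ random features contain a Monte Carlo term of order at least $1/m$, however fast the spectrum decays. We show that this term does not limit the quality of the representation. Let $\tau_\ell$ be the reconstruction error of exact kernel PCA with $\ell$ components. For the Gaussian kernel and any distribution on a ball of fixed radius, in any dimension, $O(\ell)$ ordinary random Fourier features permit linear reconstruction with error $\tau_\ell^{1/2-o(1)}$. The exponent $1/2$ is optimal, and we determine how it rises to $1$ as features are added. Under exponential eigenvalue decay, $O(\log n)$ features and a fitted decoder attain error $O(\log n/n)$ from $n$ samples, where earlier bounds require order $n$ features. For Matérn kernels, random Fourier features attain the optimal rate for the intrinsic dimension on algebraic sets, and do so up to logarithmic factors on analytic manifolds. No constant depends on the ambient dimension. The main tool is a Remez inequality for Gaussian measure, which we derive from Föllmer's drift.

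## 1 Introduction

Consider a random vector $X$ in $\mathbb R^D$ with law $\mathbb P$, and a kernel $k$ with reproducing kernel Hilbert space $\mathcal H$. Kernel principal component analysis (KPCA; Schölkopf et al., 1998) summarizes $X$ by the $\ell$ numbers from which $k(\cdot,X)$ is best reconstructed by an affine map. The mean squared error in $\mathcal H$ is
$$\tau_\ell=\sum_{i>\ell}\lambda_i,$$
where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of the covariance operator of $k(\cdot,X)$. With $n$ observations, the method requires an $n\times n$ Gram matrix.

The random Fourier features of Rahimi and Recht (2007) avoid this matrix. If $k(x,y)=\int e^{i\langle\omega,x-y\rangle}d\Lambda(\omega)$, one draws $\omega_1,\dots,\omega_m$ from $\Lambda$ and represents $x$ by the numbers $\cos\langle\omega_j,x\rangle$ and $\sin\langle\omega_j,x\rangle$. Linear PCA of the mapped sample, known as RF-EKPCA, costs $O(nm^2)$ operations for $m\le n$.

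Sriperumbudur and Sterge (2022) asked how large $m$ must be for this approximation to lose no accuracy. Their bounds contain a term $1/m$. Under exponential eigenvalue decay, $m$ must therefore be exponential in $\ell$, and the rate $(\log n)/n$ requires $m\asymp n$. They left open whether so many features are needed, and their analysis does not reach the norm of $\mathcal H$.

The term $1/m$ arises because their reconstruction targets the Monte Carlo approximation of $k$, whose variance is proportional to $1/m$. A representation, however, is normally used through a linear map fitted afterwards. We therefore study how well the true $k(\cdot,X)$ can be reconstructed, in $\mathcal H$, from the random representation. This error equals $\int r(\omega)^2d\Lambda(\omega)$, where $r(\omega)$ is the distance in $L^2(\mathbb P)$ from $e^{i\langle\omega,\cdot\rangle}$ to the span of the representation and the constants.

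A sampling argument shows that $r$ is small outside a fraction of about $\ell/m$ of the frequencies. Bounding $r$ by $1$ on that fraction gives a Monte Carlo rate. But $r$ is the norm of a smooth function of $\omega$, so its smallness extends to frequencies far too rare to have been sampled. We quantify this effect sharply, uniformly over distributions and dimensions.

### 1.1 Contributions

*(i)* In Section 4.1 we prove an oracle inequality for smooth random features with Gaussian weights (Theorem 4). For the Gaussian kernel and data in a ball of fixed radius, it gives the following trade-off (Corollary 5). If $\tau_\ell\le\varepsilon$ and $0\le\beta\le1$, then
$$m\asymp\ell\exp\big(\log^\beta(1/\varepsilon)\big)\ \text{ features give error at most }\ \varepsilon^{\frac1{2-\beta}-o(1)}.$$
The case $\beta=0$ is the square-root law. The exponent is optimal for every $\beta<1$ (Theorem 6). Corollary 7 gives the consequences under exponential and polynomial eigenvalue decay.

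*(ii)* In Section 4.2 we treat Matérn kernels. The span of $m$ random Fourier features attains the optimal rate on any $d$-dimensional algebraic set, and attains it up to logarithmic factors on any compact $d$-dimensional analytic manifold (Theorem 8). The features are drawn without knowledge of the set or of $d$.

*(iii)* In Section 4.3 we obtain dimension-free bounds for unbounded data and for neural features such as $\tanh$ (Theorem 9).

The upper bounds rest on a Remez inequality for Gaussian measure (Theorem A.4). It controls the far tail of a smooth Hilbert-valued function by one quantile and one directional derivative bound.

### 1.2 Related work

For KPCA with random features, Ullah et al. (2018) and Sriperumbudur and Sterge (2022) obtain errors that decay no faster than $1/m$. For ridge regression and function approximation, Bach (2017), Rudi and Rosasco (2017), Avron et al. (2017) and Li et al. (2021) show that roughly the effective dimension many features suffice under leverage score sampling. That sampling depends on the data. For ordinary sampling, their general bounds need order $1/\varepsilon$ features at regularization level $\varepsilon$. Avron et al. (2017) prove a corresponding lower bound for spectral approximation with constant distortion. Comparisons of this kind have favored the Nyström method (Yang et al., 2012; Sterge and Sriperumbudur, 2022).

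Other data-independent constructions change the features. Erdélyi et al. (2020) modify the frequency distribution. Ahle et al. (2020) use tensor sketches to approximate the Gaussian kernel on bounded data, with polylogarithmic overhead and no loss in the exponent. Our question concerns the unmodified features in common use.

The closest results on the span of such features are those of Ming and Yu (2025, 2026). They prove convergence faster than the Monte Carlo rate for smooth function classes on a Euclidean domain of fixed dimension. Our bounds instead compare with the spectrum of an arbitrary distribution, uniformly in the dimension. Belkin (2018) also emphasized that approximation theory can improve on concentration for smooth kernels.

Several ideas in the proofs have precedents. Chierichetti et al. (2017) use the fact that a few random columns of a matrix approximate a large fraction of the others, and Lemma A.1 is a uniform version of this fact. Carbery and Wright (2001) and Nazarov et al. (2003) prove dimension-free Remez inequalities for log-concave measures. To pass from probability $e^{-u}$ to $e^{-v}$, their localization method dilates segments by a factor of order $v/u$. The sharp exponent requires $\sqrt{v/u}$. We obtain this by rescaling the drift of Föllmer (1985), in the formulation of Lehec (2013). Eldan and Lee (2018) rescaled the same drift for a different anti-concentration problem. Our decoder is the predictor of Forster and Warmuth (2002); see also Mourtada et al. (2021).

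## 2 Definitions & Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(\mathbb P)$, and $\|\cdot\|_{\rm op}$ for the operator norm. Complex functions are regarded as pairs of real functions, and real operators act on both parts. The symbol $\gamma$ denotes standard Gaussian measure in any dimension, $\mathrm{Leb}$ is Lebesgue measure on $\mathbb R$, and $\mathrm{KL}$ is relative entropy. Positive constants $c,C$ may change between occurrences and are universal unless stated otherwise. The universal constants $C_0$ of Lemma A.1 and $C_1=e^8C_0$ are fixed.

## 3 Variants of Kernel PCA: Exact and Approximate

We assume throughout:

**(A1)** $k(x,y)=\operatorname{Re}\int\varphi(x,\theta)\overline{\varphi(y,\theta)}\,d\Lambda(\theta)$, where $\Lambda$ is a probability measure on a Euclidean space, $\varphi$ is continuous, and $|\varphi|\le1$.

Write $\varphi_\theta=\varphi(\cdot,\theta)$. Fourier features correspond to $\varphi_\omega(x)=e^{i\langle\omega,x\rangle}$.

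### 3.1 Kernel PCA using random features

Draw $\theta_1,\dots,\theta_m$ independently from $\Lambda$ and put
$$\Phi_m(x)=m^{-1/2}\big(\operatorname{Re}\varphi_{\theta_j}(x),\operatorname{Im}\varphi_{\theta_j}(x)\big)_{j\le m}\in\mathbb R^{2m}.$$
Let $T$ and $T_m$ be the integral operators on $L^2(\mathbb P)$ of $k$ and of $k_m(x,y)=\langle\Phi_m(x),\Phi_m(y)\rangle$.

Let $\Sigma_m$ be the covariance matrix of $\Phi_m(X)$. Let $\widehat\Sigma_m$ be its unbiased estimate from an independent sample $X_1,\dots,X_n$ of $\mathbb P$, with $n\ge2$. RF-EKPCA computes leading eigenvectors $b_1,\dots,b_\ell$ of $\widehat\Sigma_m$. We denote the span of the functions $\langle b_i,\Phi_m(\cdot)\rangle$ by $\widehat V_\ell$. Keeping all components gives $V_m$, the span of the coordinates of $\Phi_m$, which does not depend on the data.

### 3.2 Reconstruction error

For a space $V$ spanned by real functions $f_1,\dots,f_q\in L^2(\mathbb P)$, define
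$$\mathcal E(V)=\min_{a_0,\dots,a_q\in\mathcal H}\mathbb E\Big\|k(\cdot,X)-a_0-\sum_{i=1}^qf_i(X)a_i\Big\|_{\mathcal H}^2.\tag{1}$$
Define $\mathcal E_m(V)$ in the same way, with $\Phi_m(X)\in\mathbb R^{2m}$ in place of $k(\cdot,X)$. Let $Q_V$ be the orthogonal projection onto the complement of $V$ and the constants, and put $r_V(\theta)=\|Q_V\varphi_\theta\|\le1$. All proofs are in Section 6.

**Proposition 1.** *We have*
$$\mathcal E(V)=\operatorname{tr}(Q_VTQ_V)=\int r_V^2\,d\Lambda,\qquad \mathcal E_m(V)=\frac1m\sum_{j=1}^mr_V(\theta_j)^2.$$
*Moreover, $\min_{\dim V\le\ell}\mathcal E(V)=\tau_\ell$ and*
$$\sup_{\|f\|_{\mathcal H}\le1}\|Q_Vf\|^2=\|Q_VTQ_V\|_{\rm op}\le\mathcal E(V).$$

Let $T_0=Q_{\{0\}}TQ_{\{0\}}$ be the centered integral operator. The "embed and reconstruct" error of Sriperumbudur and Sterge (2022), evaluated at an orthonormal basis of the centered space $V$, is $\operatorname{tr}(Q_VT_0^2Q_V)\le\mathcal E(V)$. Our upper bounds therefore hold for that error too.

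Clearly $\mathcal E_m(V_m)=0$. When only $\ell$ components are kept, we have the following bound.

**Proposition 2.** *For $\ell\le2m$, $\ \mathbb E\,\mathcal E_m(\widehat V_\ell)\le3\tau_\ell+12\ell\log(2m+1)/n$.*

The coefficients in (1) depend on $\mathbb P$, but a decoder can be learned. Put $z(x)=(1,\Phi_m(x))$. Given independent copies $(X_i,Y_i)_{i\le n}$ of a pair $(X,Y)$, with $Y$ in a separable Hilbert space, define
$$G_x=z(x)z(x)^\top+\sum_{i=1}^nz(X_i)z(X_i)^\top,\qquad h(x)=z(x)^\top G_x^+z(x),$$
$$\widehat g(x)=(1-h(x))\sum_{i=1}^nz(x)^\top G_x^+z(X_i)\,Y_i,$$
where $^+$ denotes the pseudoinverse.

**Proposition 3.** *Suppose $\mathbb E[\|Y\|^2\mid X]\le B^2$, the norm being that of the response space. Conditionally on the features, the expected squared prediction error of $\widehat g$ exceeds that of the best linear function of $z(X)$ by at most $2B^2(2m+1)/(n+1)$. In particular, for $Y=k(\cdot,X)$,*
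$$\mathbb E\|k(\cdot,X)-\widehat g(X)\|_{\mathcal H}^2\le\mathcal E(V_m)+\frac{4m+2}{n+1}.\tag{2}$$

For $m\le n$, fitting this decoder takes $O(nm^2)$ operations once the features are computed. It uses no kernel evaluations.

## 4 Computational vs. Statistical Trade-off

### 4.1 The square-root law

In this section and in Section 4.3 we assume:

**(A2)** $\Lambda=\gamma$, the map $\theta\mapsto\varphi_\theta$ is smooth into $L^2(\mathbb P)$, and for each $p\ge1$,
$$M_p:=\sup_\theta\sup_{|w|=1}\|\partial_w^p\varphi_\theta\|<\infty.$$

Our main example is the *Gaussian setting with radius $R$*: the kernel is $e^{-|x-y|^2/2}$, the features are Fourier features, and $|X|\le R$ almost surely. Then $M_p=\sup_{|w|=1}\|\langle w,\cdot\rangle^p\|\le R^p$. Other bandwidths are covered by rescaling $X$.

**Theorem 4.** *Suppose (A1) and (A2) hold. Let $\ell\ge1$, $u\ge4$ and $m\ge C_0\ell ue^u$. With probability at least $1-e^{-\ell}$, simultaneously for all $V$ and all integers $p\ge u$,*
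$$\mathcal E(V)\le\Big(\frac{Cp}{u}\Big)^p\big(\mathcal E_m(V)+\tau_\ell\big)+\Big(\frac Cp\Big)^pM_p^2.\tag{3}$$

The space $V$ may depend on both the features and the data. Balancing the two terms gives the main trade-off.

**Corollary 5 (Square-root law).** *Consider the Gaussian setting with radius $R$. Let $\varepsilon=e^{-L}$, $\beta\in[0,1]$ and $m\ge C_1\ell\exp(L^\beta)$. With probability at least $1-e^{-\ell}$, every $V$ with $\mathcal E_m(V)+\tau_\ell\le\varepsilon$ satisfies*
$$\mathcal E(V)\le\varepsilon^{\frac1{2-\beta}-o(1)}.$$
*Here $o(1)=O_R(\log\log L/\log L)$ as $L\to\infty$, uniformly in $D,\mathbb P,\ell$ and $\beta$. In particular, if $m\ge eC_1\ell$, then*
$$\mathcal E(V_m)\le\tau_\ell^{1/2-o(1)},\qquad \mathcal E(\widehat V_\ell)\le\Big(\frac{4\tau_\ell}{\eta}+\frac{12\ell\log(2m+1)}{\eta n}\Big)^{1/2-o(1)},$$
*with probabilities at least $1-e^{-\ell}$ and $1-e^{-\ell}-\eta$, respectively. In each bound, $o(1)\to0$ as the base tends to zero.*

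The following lower bound concerns the whole span, so it applies to every linear use of the features.

**Theorem 6.** *Let $m\ge8$, let $p\ge200\log m$ be an integer, and let $1\le R\le\sqrt p$. In the Gaussian setting with radius $R$, there are a dimension and a distribution for which*
$$\tau_{p+1}\le\varepsilon:=\Big(\frac{eR^2\log m}{p^2}\Big)^p,$$
*while $\mathcal E(V_m)\ge\big(R^2/(200p)\big)^p$ with probability at least $1/2$.*

**Remark 1.** *(i)* Fix $R\ge1$ and $\beta\in[0,1)$, and take $\ell=p+1$ and $m=\lceil\exp(p^\beta\log^2p)\rceil$ in Theorem 6. As $p\to\infty$,
$$L=\log(1/\varepsilon)\sim(2-\beta)p\log p.$$
Thus $m\ge C_1\ell\exp(L^\beta)$ eventually, while the lower bound is $\varepsilon^{1/(2-\beta)+o(1)}$. The exponent in Corollary 5 is therefore optimal. The case $\beta=0$ shows that no polynomial number of features in $\ell$ improves the square root.

*(ii)* The square-root law needs only polynomially large coefficients. The proof of Theorem 4 uses only that $Q_V$ is an orthogonal projection. Applied to projections of rank one, with $\tau_\ell\le\varepsilon$ and $m\ge eC_1\ell$, it gives
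$$T\preceq\varepsilon^{-1/2-o(1)}(T_m+\varepsilon I).$$
Hence every $f$ with $\|f\|_{\mathcal H}\le1$ satisfies
$$\min_b\big\{\|f-\langle b,\Phi_m\rangle\|^2+\varepsilon|b|^2\big\}=\varepsilon\langle f,(T_m+\varepsilon I)^{-1}f\rangle\le\varepsilon^{1/2-o(1)}.$$

*(iii)* Since $\mathbb P$ may be an empirical measure, these results also hold for every fixed data set in the ball.

**Corollary 7 (Exponential and polynomial decay).** *Consider the Gaussian setting with radius $R$. Constants and limits below depend only on $R$ and the decay parameters.*

*(i) Suppose $\lambda_i\le A\exp(-ai^b)$, where $a>0$ and $0<b\le1$. Then*
$$\mathbb E\,\mathcal E(V_m)\le C\exp(-cm^b).$$
*For a suitable $m\asymp(\log n)^{1/b}$, the decoder in (2) has expected error at most $C(\log n)^{1/b}/n$.*

*(ii) Suppose $\lambda_i\le Ai^{-\alpha}$, where $\alpha>1$. Let $\ell\to\infty$ with $\ell^\alpha\le n$. For a suitable $m=\ell^{1+o(1)}$, we have $\mathcal E(\widehat V_\ell)\le\ell^{1-\alpha+o(1)}$ with probability tending to one.*

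**Remark 2.** *(i)* For $b=1$, we obtain error $O(\log n/n)$ in $\mathcal H$ with $O(\log n)$ features and $O(n\log^2n)$ operations. Sriperumbudur and Sterge (2022, Corollary A.1) reach this rate in the weaker $L^2(\mathbb P)$ norm with $m\asymp n$.

*(ii)* Random features can be exponentially better than uniform Nyström sampling. Give the coordinate vector $e_j$ mass $2^{-j}$ for $j<D$, and give $e_D$ the remaining mass. Then $\tau_\ell\le2^{-\ell}$, so $\mathbb E\,\mathcal E(V_m)\le Ce^{-cm}$ for every $D$. Now let $D\ge\log_2m+5$ and $j=\lceil\log_2(4m)\rceil$. With probability at least $1/2$, a sample of $m$ landmarks misses both $e_j$ and $e_{j+1}$. Every Nyström feature then takes the same value at these two points, so the error (1) is at least $c/m$.

### 4.2 Matérn kernels and intrinsic dimension

The Matérn kernel of smoothness $\nu>0$ has frequencies $\omega=\rho g$, where $g\sim\gamma$ and $\rho>0$ is independent with density
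$$\pi(\rho)\propto\rho^{-2\nu-1}e^{-\nu/\rho^2}.$$
The Laplace kernel is the case $\nu=1/2$. We assume that every ball of radius $t>0$ has $\mathbb P$-mass at most $At^d$, and that one of the following holds for some integer $J$.

**(M1)** The support of $\mathbb P$ lies in $\bigcup_{j\le J}\psi_j([-1,1]^d)$, where $\psi_j(z)=\sum_{\kappa\in\mathbb N_0^d}a_{j,\kappa}z^\kappa$, $a_{j,\kappa}\in\mathbb R^D$, and $\sum_{j,\kappa}2^{\kappa_1+\dots+\kappa_d}|a_{j,\kappa}|\le R$.

**(M2)** $|X|\le R$, and for every $q\ge1$ the polynomials of degree less than $q$, restricted to the support of $\mathbb P$, span a space of dimension at most $Jq^d$.

Every compact real-analytic submanifold of dimension $d$ satisfies (M1), by using small charts. Every bounded subset of a real algebraic set of dimension $d$ satisfies (M2), by the existence of the Hilbert polynomial. Examples include spheres, sets of low-rank matrices, and finite unions of subspaces.

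Put $s_m=m^{1/d}/\log m$ under (M1), and $s_m=m^{1/d}$ under (M2).

**Theorem 8.** *Under these assumptions, for all $m\ge2$ and $\ell\ge1$,*
$$\mathbb E\,\mathcal E(V_m)\le Cs_m^{-2\nu},\qquad \mathbb E\sup_{\|f\|_{\mathcal H}\le1}\|Q_{V_m}f\|^2\le Cs_m^{-2\nu-d},\qquad \tau_\ell\ge c\,\ell^{-2\nu/d}.$$
*The constants depend only on $\nu,d,J,R$ and $A$.*

**Remark 3.** *(i)* Put $\alpha=1+2\nu/d$. Under (M2), the theorem gives $\mathbb E\,\mathcal E(V_m)\asymp\tau_{2m}\asymp m^{1-\alpha}$, and hence $\lambda_i\asymp i^{-\alpha}$. The random span is within a constant factor of the best space of its dimension. By (2), the learned decoder has the same rate whenever $m^\alpha\le n$.

*(ii)* Suppose $Y$ is real, $\mathbb E[Y^2\mid X]\le B^2$, and the regression function lies in the unit ball of $\mathcal H$. Under (M2), Proposition 3 and Theorem 8 give excess risk $O(n^{-\alpha/(\alpha+1)})$ with $m\asymp n^{1/(\alpha+1)}$. This is the minimax rate for this eigenvalue decay (Caponnetto and De Vito, 2007). The general bound of Rudi and Rosasco (2017) for ordinary sampling requires $m\gtrsim n^{\alpha/(\alpha+1)}$. Under (M1), our rate holds up to logarithmic factors.

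### 4.3 Unbounded data and neural features

**Theorem 9.** *Suppose (A1) and (A2) hold, $m\ge C_1\ell$, $K\ge1$ and $L\ge2$. With probability at least $1-e^{-\ell}$, every $V$ with $\mathcal E_m(V)+\tau_\ell\le e^{-L}$ satisfies the following, with constants depending only on $K$.*

*(i) If $M_p\le(K\sqrt p)^p$ for all $p$, then $\mathcal E(V)\le C\exp(-cL/\log L)$.*

*(ii) If $M_p\le(Kp)^p$ for all $p$, then $\mathcal E(V)\le C\exp(-c\log^2L)$.*

Part (i) covers Fourier features with sub-Gaussian data, and the features $\operatorname{erf}\langle\theta,x\rangle$ with bounded data. Part (ii) covers Fourier features with sub-exponential data, and $\tanh$ or logistic features with bounded data. Under the decay assumption of Corollary 7(i), both give convergence faster than every power of $1/m$.

## 5 Discussion

Ordinary random Fourier features adapt to the spectrum of the data although they are drawn without seeing it. For the Gaussian kernel on bounded data, the worst-case price of using $O(\ell)$ features is a square root. For Matérn kernels on algebraic sets, it is a constant factor.

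These results concern the span of the representation. They do not say that $k_m$ or its individual eigenfunctions converge faster than the Monte Carlo rate. The $o(1)$ in Corollary 5 decays slowly, and (3) is informative only when $R^2$ is small compared with $\log(1/\varepsilon)$. Theorem 8 assumes exact arithmetic and gives no polynomial bound on the coefficients. Ming and Yu (2025, 2026) study the associated ill-conditioning.

We have not determined whether the logarithm under (M1) is necessary, what happens on manifolds that are smooth but not analytic, or whether Theorem 9 is sharp.

## 6 Proofs

### 6.1 Proof of Proposition 1

Let $(e_a)$ be an orthonormal basis of $\mathcal H$. The coordinates of $k(\cdot,X)$ are $e_a(X)$, so (1) equals $\sum_a\|Q_Ve_a\|^2$. Since $T=\sum_ae_a\otimes e_a$ on $L^2(\mathbb P)$, this gives the trace formula and the operator norm formula. By (A1),
$$\langle f,Tf\rangle=\int\Big|\int f\varphi_\theta\,d\mathbb P\Big|^2d\Lambda(\theta).\tag{4}$$
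Summing over an orthonormal basis of the range of $Q_V$ gives $\int r_V^2\,d\Lambda$. The formula for $\mathcal E_m$ follows coordinatewise.

Finally, define $\mathfrak I:\mathcal H\to L^2(\mathbb P)$ by $\mathfrak If=f-\mathbb Ef(X)$. The covariance operator is $\mathfrak I^*\mathfrak I$ and $T_0=\mathfrak I\mathfrak I^*$, so they have the same nonzero eigenvalues. Ky Fan's principle identifies the minimum as $\tau_\ell$. ∎

### 6.2 Proof of Proposition 2

Let $P$ and $\widehat P$ be leading rank-$\ell$ eigenprojections of $\Sigma_m$ and $\widehat\Sigma_m$. Put $t_m=\operatorname{tr}((I-P)\Sigma_m)$. Since $t_m=\min_{\dim V\le\ell}\mathcal E_m(V)$, Proposition 1 gives $\mathbb Et_m\le\tau_\ell$.

Let $\Pi$ project onto the sum of the ranges of $P$ and $\widehat P$, and put $\zeta=\max\{0,\lambda_{\max}(\Sigma_m-2\widehat\Sigma_m)\}$. The projection $\Pi-\widehat P$ has rank at most $\ell$. Therefore
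$$\mathcal E_m(\widehat V_\ell)\le\operatorname{tr}((I-\Pi)\Sigma_m)+\operatorname{tr}((\Pi-\widehat P)\Sigma_m)\le t_m+2\operatorname{tr}((I-\widehat P)\widehat\Sigma_m)+\ell\zeta.$$
The last trace is at most $\operatorname{tr}((I-P)\widehat\Sigma_m)$, whose conditional mean given the features is $t_m$.

To bound $\zeta$, condition on the features. Put $N=\lfloor n/2\rfloor$ and $Z_i=\frac12(\Phi_m(X_{2i})-\Phi_m(X_{2i-1}))^{\otimes2}$. The matrix $\widehat\Sigma_m$ is the average of $\bar Z=N^{-1}\sum_iZ_i$ over permutations of the sample. By convexity, it suffices to bound $\mathbb E\zeta$ with $\bar Z$ in its place.

Since $0\preceq Z_i\preceq2I$, we have $\mathbb Ee^{-Z_i/2}\preceq I-\Sigma_m/4$, so $\log\mathbb Ee^{-Z_i/2}\preceq-\Sigma_m/4$. For a fixed symmetric $H$ and a random symmetric $Z$,
$$\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Z)$$
(Tropp, 2012, Corollary 3.3). Iterating gives $\mathbb E\operatorname{tr}\exp\{\frac N4(\Sigma_m-2\bar Z)\}\le2m$. By Jensen's inequality, $\mathbb E\zeta\le4\log(2m+1)/N\le12\log(2m+1)/n$. ∎

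### 6.3 Proof of Proposition 3

This is the Forster–Warmuth argument for Hilbert-valued responses. Fit least squares to the $n$ observations together with a test pair $(X,Y)$. Let $e$ be the residual at the test pair and $h=h(X)\in[0,1]$ its leverage. With $S=\sum_iz(X)^\top G_X^+z(X_i)Y_i$, we have $e=(1-h)Y-S$ and $\widehat g(X)=(1-h)S$. Put $a=(1-h)^2$. By Cauchy–Schwarz,
$$\|Y-\widehat g(X)\|^2=\|(1-a)Y+\sqrt a\,e\|^2\le(1-a)\|Y\|^2+\|e\|^2\le2h\|Y\|^2+\|e\|^2.$$
The $n+1$ leverages sum to at most $2m+1$, so exchangeability gives $\mathbb E[h\|Y\|^2]\le B^2(2m+1)/(n+1)$. It also shows that $\mathbb E\|e\|^2$ is the expected minimum empirical risk, which is at most the minimum population risk. ∎

### 6.4 Proof of Theorem 4

Choose $U$ with $\dim U\le\ell$ and $\mathcal E(U)=\tau_\ell$. By Markov's inequality, Lemma A.1 applies with $\delta=e^{-u}$ and $b^2=2e^u\tau_\ell$. On its event, every $V$ satisfies
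$$\gamma\{r_V>\epsilon\}\le e^{-u},\qquad\text{where }\ \epsilon^2=228e^{2u}\big(\mathcal E_m(V)+\tau_\ell\big).\tag{5}$$
The function $F(\theta)=Q_V\varphi_\theta$ satisfies $\|\partial_w^pF\|\le M_p|w|^p$. Apply Theorem A.4(ii), and use $e^{2u}\le e^{2p}$. ∎

### 6.5 Proof of Corollary 5

For large $L$, choose
$$u=\max\Big\{4,\frac{L^\beta}{\log L}\Big\},\qquad p=\Big\lceil\frac{L}{(2-\beta)\log L}\Big\rceil.$$
Then $ue^u\le e^{2u}\le e^8\exp(L^\beta)$, so Theorem 4 applies. Since $L^{1-\beta}\ge2-\beta$, we have $1\le p/u\le2L^{1-\beta}$. The logarithm of the first term of (3) is at most
$$(1-\beta)p\log L-L+O(p)=-\frac L{2-\beta}+O\Big(\frac L{\log L}\Big).$$
The logarithm of the second is at most
$$-p\log p+O_R(p)=-\frac L{2-\beta}+O_R\Big(\frac{L\log\log L}{\log L}\Big).$$
This proves the general bound. For the two special cases, take $\beta=0$ and use $\mathcal E_m(V_m)=0$, or Proposition 2 with Markov's inequality. If $\tau_\ell=0$, letting $p\to\infty$ in (3) gives $\mathcal E(V_m)=0$. ∎

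### 6.6 Proof of Theorem 6

We combine points on a line, where high frequencies can be approximated only with large coefficients, with a small component that penalizes large coefficients.

Work in $\mathbb R^{N+1}$ with basis $e_0,\dots,e_N$. Let $\mathbb P_0$ be uniform on $\{jRe_0/p:0\le j\le p\}$ and $\mathbb P_1$ uniform on $\{e_1,\dots,e_N\}$. Put $\mathbb P=(1-\varepsilon)\mathbb P_0+\varepsilon\mathbb P_1$. The assumptions imply $p\ge400$, $18m\le e^p$, and
$$\sqrt\varepsilon\le\Big(\frac R{8\sqrt p}\Big)^p.\tag{6}$$
In particular $\varepsilon\le1/2$. The indicators of the atoms of $\mathbb P_0$ span a space with error at most $\varepsilon$, so $\tau_{p+1}\le\varepsilon$.

With probability at least $1-2/m\ge3/4$, all sampled frequencies satisfy $|\langle\omega_j,e_0\rangle|\le2\sqrt{\log m}$.

Next consider the covariance matrix, under $\mathbb P_1$, of the $2m$ functions $\cos\langle\omega_j,\cdot\rangle$ and $\sin\langle\omega_j,\cdot\rangle$. As $N\to\infty$, it converges in probability to a diagonal matrix with entries $(1-e^{-1})^2/2$ and $(1-e^{-2})/2$. Both exceed $1/9$. Choose $N$ so that this matrix dominates $I/9$ with probability at least $3/4$. Assume that both events occur.

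Define the normalized finite difference
$$\Delta f=2^{-p}\sum_{j=0}^p(-1)^j\binom pjf(jRe_0/p).$$
It annihilates constants and satisfies
$$|\Delta f|\le\sqrt{p+1}\,\|f\|_{L^2(\mathbb P_0)},\qquad|\Delta\varphi_\omega|=\Big|\sin\frac{R\langle\omega,e_0\rangle}{2p}\Big|^p.$$
Suppose $f$ is a constant plus a combination of the sampled sines and cosines with coefficient vector $a\in\mathbb C^{2m}$. Then $|a|\le3\|f\|_{L^2(\mathbb P_1)}$, and so
$$|\Delta f|\le\sqrt{2m}\Big(\frac{R\sqrt{\log m}}p\Big)^p|a|\le\sqrt\varepsilon\,\|f\|_{L^2(\mathbb P_1)}.$$

Take $f=\varphi_\omega-Q_{V_m}\varphi_\omega$ and write $r=r_{V_m}(\omega)$. We have $\|\varphi_\omega-f\|_{L^2(\mathbb P_0)}\le\sqrt2\,r$ and $\sqrt\varepsilon\|f\|_{L^2(\mathbb P_1)}\le\sqrt\varepsilon+r$. Hence
$$|\Delta\varphi_\omega|\le\big(\sqrt{2p+2}+1\big)r+\sqrt\varepsilon.$$
The set where $\sqrt p\le\langle\omega,e_0\rangle\le2\sqrt p$ has Gaussian measure at least $e^{-2p}$. On it, $|\Delta\varphi_\omega|\ge(R/(4\sqrt p))^p$, which is at least $2\sqrt\varepsilon$ by (6). Therefore
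$$\mathcal E(V_m)\ge\frac{e^{-2p}}{4(\sqrt{2p+2}+1)^2}\Big(\frac{R^2}{16p}\Big)^p\ge\Big(\frac{R^2}{200p}\Big)^p.\qquad∎$$

### 6.7 Proof of Corollary 7

*(i)* Put $\ell=\lfloor m/(eC_1)\rfloor$. For large $m$ we have $\tau_\ell\le\exp(-a\ell^b/2)$. Corollary 5 and $\mathcal E\le1$ give $\mathbb E\,\mathcal E(V_m)\le\exp(-a\ell^b/6)+e^{-\ell}$. The decoder bound follows from (2).

*(ii)* Put $\varepsilon=\ell^{1-\alpha}\log^2\ell=e^{-L}$, $\beta=1-(\log L)^{-1/2}$ and $m=\lceil C_1\ell\exp(L^\beta)\rceil$. Then $m=\ell^{1+o(1)}$. Proposition 2 gives $\mathbb E[\mathcal E_m(\widehat V_\ell)+\tau_\ell]=O(\ell^{1-\alpha}\log\ell)=o(\varepsilon)$. Apply Markov's inequality and Corollary 5, which is uniform in $\beta$. ∎

### 6.8 Proof of Theorem 8

Constants may depend on $\nu,d,J,R,A$, and we may assume that $m$ is large. Write $Q=Q_{V_m}$ and $r=r_{V_m}$.

*Step 1: a comparison space.* We construct a seminorm $W$ on $\mathbb R^D$ such that $|\langle\omega,X\rangle|\le W(\omega)$ almost surely, and such that $\mathbb Ee^{tW(g)}$ is bounded for each fixed $t$ in terms of the allowed parameters. For each $q$, we also construct a space $U$ of dimension at most $Jq^d$.

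Under (M1), put $W(\omega)=\sum_{j,\kappa}2^{\kappa_1+\dots+\kappa_d}|\langle\omega,a_{j,\kappa}\rangle|$. Jensen's inequality gives $\mathbb Ee^{tW(g)}\le2e^{t^2R^2/2}$. Choose measurably a chart $j(x)$ and coordinates $z(x)\in[-1,1]^d$ for each point of the support. Let $U$ be spanned by the functions $\mathbf 1\{j(x)=j\}z(x)^\kappa$ with $\max_i\kappa_i<q$. The holomorphic extension of $\varphi_\omega\circ\psi_j$ is bounded by $e^{W(\omega)}$ on the polydisc of radius $2$. Cauchy's estimates give
$$r_U(\omega)\le d\,2^{d-q}e^{W(\omega)}.$$

Under (M2), the support lies in a linear subspace of dimension at most $J2^d$, by the case $q=2$. Let $W(\omega)$ be $R$ times the norm of the projection of $\omega$ onto this subspace. Let $U$ consist of the polynomials of degree less than $q$. Taylor's formula gives $r_U(\omega)\le W(\omega)^q/q!$.

*Step 2: typical frequencies.* Put $\delta=\frac12e^{-4}\min_{[1,2]}\pi$, and choose a constant $K$ with $\Lambda\{W>K\}\le\delta/2$. Take $q=\lfloor cm^{1/d}\rfloor$, with $c$ small enough that Lemma A.1 applies with $\ell=Jq^d$ and $b=\sup_{W\le K}r_U$. Since $\mathcal E_m(V_m)=0$, with probability at least $1-e^{-cm}$,
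$$\Lambda\{r>e^{-L}\}\le\delta,$$
where $L=q/2$ under (M1) and $L=\frac12q\log q$ under (M2). In both cases $L/\log L\asymp s_m$. We work on this event. Its complement contributes at most $e^{-cm}$ to either expectation.

*Step 3: rare directions.* By the choice of $\delta$, the set
$$E=\big\{\rho\in[1,2]:\gamma\{g:r(\rho g)>e^{-L}\}\le e^{-4}\big\}$$
has Lebesgue measure at least $1/2$. For $\rho\in E$, apply Theorem A.4(ii) to $g\mapsto Q\varphi_{\rho g}$, with $u=4$ and derivative order $\lceil L/\log L\rceil$. The directional derivatives of order $j$ are bounded by $(2R)^j$, so
$$\int r(\rho g)^2d\gamma(g)\le e^{-L+o(L)}\le e^{-L/2}.$$
By Fubini's theorem and Markov's inequality, $\int_Er(\rho g)^2d\rho\le\frac14e^{-L/4}$ outside a set of $g$ of measure $4e^{-L/4}$. For such $g$,
$$\mathrm{Leb}\{\rho\in[1,2]:r(\rho g)\le e^{-L/8}\}\ge1/4.\tag{7}$$

*Step 4: high frequencies.* Put $p=\lfloor L/(16\log L)\rfloor\asymp s_m$, $\bar W=1+W$, and $\rho_*(g)=p/(e^2\bar W(g))$. Call $g$ good if (7) holds and $\rho_*(g)\ge2$. The other $g$ have measure at most $Ce^{-p}$.

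For good $g$, apply Lemma A.3 to $s\mapsto Q\varphi_{s\rho_*g}$ on $[0,1]$, where $\rho_*=\rho_*(g)$. By (7), its norm is at most $e^{-L/8}$ on a set of measure at least $1/(4\rho_*)\ge1/p$. Thus, for all $\rho\le\rho_*$,
$$r(\rho g)\le(2ep)^pe^{-L/8}+\frac{(\rho_*W(g))^p}{p!}\le2e^{-p}.\tag{8}$$
Since $\Pr(\rho>t)\le Ct^{-2\nu}$,
$$\mathcal E(V_m)\le Ce^{-p}+\Pr\{\rho\bar W(g)>p/e^2\}\le Cp^{-2\nu}.$$

*Step 5: the operator norm.* For a unit vector $f\in L^2(\mathbb P)$, put $\widehat f(\omega)=\int f\varphi_\omega\,d\mathbb P$. Write $g=(g_1+g_2)/\sqrt2$ with independent standard Gaussian vectors. The volume assumption and Schur's test give
$$\mathbb E\big[|\widehat f(\rho g)|^2\mid\rho,g_1\big]\le\iint|f(x)f(y)|e^{-\rho^2|x-y|^2/4}\,d\mathbb P(x)\,d\mathbb P(y)\le C\rho^{-d}.\tag{9}$$
The same holds with $g_2$ in place of $g_1$. Also $\bar W(g)\le\sqrt2\max_i\bar W(g_i)$. Consequently
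$$\mathbb E\big[|\widehat f(\rho g)|^2\mathbf 1\{\rho>\rho_*(g)\}\big]\le C\int_0^\infty\rho^{-2\nu-1-d}\Pr\{\sqrt2\rho\bar W(g_1)>p/e^2\}\,d\rho\le Cp^{-2\nu-d}.$$
If $f$ is in the range of $Q$, then $|\widehat f|\le r$. By (8), the frequencies with $\rho\le\rho_*(g)$ then contribute at most $Ce^{-p}$ to (4). Hence $\|QTQ\|_{\rm op}\le Cp^{-2\nu-d}$.

*Step 6: the lower bound.* Let $\dim V\le\ell$. Apply (9) to an orthonormal basis of the span of $V$ and the constants. This gives $\int r_V(\rho g)^2d\gamma(g)\ge1-C(\ell+1)\rho^{-d}$. Therefore
$$\mathcal E(V)\ge\tfrac12\Pr\{\rho^d\ge2C(\ell+1)\}\ge c\,\ell^{-2\nu/d}.\qquad∎$$

### 6.9 Proof of Theorem 9

We may assume that $L$ is large in terms of $K$. By (5) with $u=4$, we have $\gamma\{r_V>\epsilon\}\le e^{-4}$ for $\epsilon=Ce^{-L/2}\le1$.

*(i)* Apply Theorem A.4(i) with $p=\lfloor L/(4\log L)\rfloor$ and $v=p/(3e^2K)^2$. Outside a set of measure $e^{-v}$,
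$$r_V\le L^p\epsilon+\big(3eK\sqrt{v/p}\big)^p\le Ce^{-L/4}+e^{-p}.$$
Since $r_V\le1$, the claim follows.

*(ii)* Let $v\ge4$ and let $S$ be any Borel set with $\gamma(S)\ge e^{-v}$. Apply Lemma A.2 with $A=\{r_V\le\epsilon\}$, and put $f(s)=Q_V\varphi_{x+sw}$. Then $\|f^{(p)}\|\le(3Kp\sqrt v)^p$, and $\|f\|\le\epsilon$ on at least half of $[0,a]$, where $a=1/(2\sqrt v)$.

Divide $[0,\infty)$ into cells of length $a/N_0$, where $N_0=\lceil24e^2K\rceil$. Suppose $\|f\|\le t$ on at least half of one cell. Lemma A.3, applied to that cell together with the next, gives
$$\|f\|\le(8e)^{p-1}t+(8e)^{-p}$$
on both, for every $p\ge1$. For $0<t\le1$, choosing $p$ with $(8e)^{p-1}\le t^{-1/2}<(8e)^p$ makes this at most $2\sqrt t$. For $t>1$, the bound $2\sqrt t$ is trivial.

Some cell in $[0,a]$ satisfies the hypothesis with $t=\epsilon$. At most $N=\lceil2N_0\sqrt v\rceil$ steps reach $s=1$, so $r_V(x+w)\le4\epsilon^{2^{-N}}$. Since $x+w\in S$ and $S$ was arbitrary,
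$$\gamma\{r_V>4\epsilon^{2^{-N}}\}\le e^{-v}.$$
Take $v=c\log^2L$, with $c$ small enough that $2^N\le\sqrt L$. Then $\mathcal E(V)\le Ce^{-\sqrt L}+e^{-v}$. ∎

## Appendix A: Technical Results

The first lemma requires no smoothness.

**Lemma A.1.** *There is a universal $C_0$ with the following property. Suppose (A1) holds, $\ell\ge1$, $0<\delta\le1/e$ and $m\ge C_0\ell\delta^{-1}\log(1/\delta)$. Let $U$ be a fixed space of dimension at most $\ell$ with $\Lambda\{r_U>b\}\le\delta/2$. Then, with probability at least $1-e^{-\ell}$, every $V$ satisfies*
$$\Lambda\big\{r_V^2>114\,\delta^{-1}(\mathcal E_m(V)+b^2)\big\}\le\delta.$$

*Proof.* Put $y(\theta)=(I-Q_U)\varphi_\theta\,\mathbf 1\{r_U(\theta)\le b\}$. It takes values in a real vector space $\mathcal Y$ of dimension at most $2\ell+2$. The preimages under $y$ of open half-spaces form a class of VC dimension at most $5\ell$.

Let $\Lambda_m$ be the empirical law of the $\theta_j$. For a class with growth function $\mathcal G$, the relative Vapnik–Chervonenkis inequality states that, with probability at least $1-\eta$, all its members satisfy
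$$\Lambda(A)-\Lambda_m(A)\le2\sqrt{\Lambda(A)\log(4\mathcal G(2m)/\eta)/m}$$
(see Boucheron et al., 2005, Theorem 5.1). With Sauer's lemma, it follows that with probability at least $1-e^{-\ell}$, all our preimages satisfy
$$\Lambda(A)\le2\Lambda_m(A)+\frac4m\Big(5\ell\log\frac{2em}{5\ell}+\ell+\log4\Big)\le2\Lambda_m(A)+\frac\delta{28},\tag{10}$$
provided $C_0$ is large enough.

On this event, fix $V$ and $a>0$. Let $G$ be a standard Gaussian vector in $Q_V\mathcal Y$. For $y\in\mathcal Y$,
$$\tfrac17\mathbf 1\{\|Q_Vy\|>a\}\le\Pr\{\langle G,Q_Vy\rangle>a\}\le\frac{\|Q_Vy\|^2}{2a^2}.$$
Apply (10) to $\{\theta:\langle G,Q_Vy(\theta)\rangle>a\}$ and average over $G$. Since $\|Q_Vy(\theta_j)\|\le r_V(\theta_j)+b$,
$$\tfrac17\Lambda\{\|Q_Vy\|>a\}\le\frac{2(\mathcal E_m(V)+b^2)}{a^2}+\frac\delta{28}.$$
Thus $\Lambda\{\|Q_Vy\|>a\}\le\delta/2$ for $a^2=56(\mathcal E_m(V)+b^2)/\delta$, by taking a limit if this value is zero. Outside this set and $\{r_U>b\}$, we have $r_V^2\le(a+b)^2\le114\delta^{-1}(\mathcal E_m(V)+b^2)$. ∎

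The next lemma joins a rare set to a typical one by a short segment, a sizeable part of which lies in the typical set.

**Lemma A.2.** *Let $v\ge u\ge4$ and $a=\frac14\sqrt{u/v}$. Let $A,S$ be Borel sets with $\gamma(A^c)\le e^{-u}$ and $\gamma(S)\ge e^{-v}$. Then there are vectors $x,w$ such that*
$$x+w\in S,\qquad|w|\le3\sqrt v,\qquad\mathrm{Leb}\{s\in[0,a]:x+sw\in A\}\ge a/2.$$

*Proof.* We use two facts (Lehec, 2013, Proposition 1 and Theorem 2). First, let $(B_t)$ be a standard Brownian motion with respect to some filtration, and let $(\xi_t)$ be progressively measurable and square integrable. Then the law $\mu$ of $B_1+\int_0^1\xi_t\,dt$ satisfies
$$\mathrm{KL}(\mu\,\|\,\gamma)\le\frac12\mathbb E\int_0^1|\xi_t|^2dt.\tag{11}$$
Second, every $\mu$ of finite relative entropy has such a representation, on a suitable filtered space, with equality in (11).

Apply the second fact to $\mu=\gamma(\,\cdot\mid S)$, whose relative entropy is $\log(1/\gamma(S))\le v$. Put $Z=\int_0^1\xi_t\,dt$. Then $B_1+Z\in S$ almost surely and $\mathbb E|Z|^2\le2v$.

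Applying (11) to the drift $s\xi_t$ shows that the law $\mu_s$ of $B_1+sZ$ satisfies $\mathrm{KL}(\mu_s\,\|\,\gamma)\le s^2v$. The variational inequality for entropy gives
$$u\,\mu_s(A^c)\le\mathrm{KL}(\mu_s\,\|\,\gamma)+\log\int e^{u\mathbf 1_{A^c}}d\gamma\le s^2v+\log2.$$
For $s\in[0,a]$, it follows that $\mu_s(A^c)\le\frac1{16}+\frac{\log2}4<\frac14$.

By Fubini's theorem and Markov's inequality, with probability at least $1/2$ we have $B_1+sZ\in A$ for at least half of $s\in[0,a]$. Also $\Pr\{|Z|>3\sqrt v\}\le2/9$. Some realization of $(x,w)=(B_1,Z)$ therefore has all three properties. ∎

In the remaining statements, $\|\cdot\|$ is the norm of a real Hilbert space $H$.

**Lemma A.3.** *Let $p\ge1$, and let $f:[0,1]\to H$ be $C^p$ with $\|f^{(p)}\|\le M$. If $\mathrm{Leb}\{\|f\|\le\epsilon\}\ge\sigma>0$, then*
$$\sup_{[0,1]}\|f\|\le(2e/\sigma)^{p-1}\epsilon+M/p!.$$

*Proof.* By testing against unit vectors, we may assume that $f$ is real-valued. The case $p=1$ is immediate. For $q=p-1\ge1$, the closed set $\{|f|\le\epsilon\}$ contains points $s_0<\dots<s_q$ with $s_j-s_i\ge(j-i)\sigma/q$, obtained as quantiles of Lebesgue measure on that set. On $[0,1]$, the absolute values of their Lagrange basis polynomials sum to at most
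$$\Big(\frac q\sigma\Big)^q\sum_{i=0}^q\frac1{i!(q-i)!}=\frac{(2q/\sigma)^q}{q!}\le\Big(\frac{2e}\sigma\Big)^q.$$
The interpolation remainder is at most $M/p!$. ∎

**Theorem A.4 (Remez inequality for Gaussian measure).** *Let $p\ge1$, and let $F:\mathbb R^D\to H$ be $C^p$ with $\|\partial_w^pF(x)\|\le M|w|^p$ for all $x,w$. Suppose $\gamma\{\|F\|>\epsilon\}\le e^{-u}$, where $u\ge4$.*

*(i) For every $v\ge u$,*
$$\gamma\Big\{\|F\|>\big(44\sqrt{v/u}\big)^p\epsilon+\frac{(3\sqrt v)^pM}{p!}\Big\}\le e^{-v}.$$

*(ii) If $p\ge u$, then*
$$\int\|F\|^2d\gamma\le\Big(\frac{Cp}u\Big)^p\epsilon^2+\Big(\frac Cp\Big)^pM^2.$$

*Proof.* *(i)* Suppose the displayed set $S$ has measure greater than $e^{-v}$. Apply Lemma A.2 with $A=\{\|F\|\le\epsilon\}$, and put $f(s)=F(x+sw)$. Then $\|f^{(p)}\|\le(3\sqrt v)^pM$, and $\|f\|\le\epsilon$ on a subset of $[0,1]$ of measure at least $\sigma=\frac18\sqrt{u/v}$. Since $16e<44$, Lemma A.3 contradicts $x+w\in S$.

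*(ii)* The threshold in (i) is $\Gamma v^{p/2}$, where $\Gamma=(44/\sqrt u)^p\epsilon+3^pM/p!$. Integrating the tail gives
$$\int\|F\|^2d\gamma\le\Gamma^2\Big(u^p+\int_u^\infty pv^{p-1}e^{-v}dv\Big)\le\Gamma^2(u^p+p!)\le2p^p\Gamma^2.$$
The claim follows from $p!\ge(p/e)^p$. ∎
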